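\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cn}{\mathcal C_n}
\newcommand{\Risk}{\mathcal R}
\newcommand{\FNR}{\operatorname{FNR}}
\newcommand{\FDR}{\operatorname{FDR}}

\title{A First-Step Criterion for Sharp Asymptotic Minimaxity of the Gavrilov--Benjamini--Sarkar Step-Down Procedure under Arbitrary Gaussian Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To recover a positive fraction of $s_n$ signals, a step-down procedure has to pass on the order of $s_n$ consecutive comparisons. We ask which of them decides whether the procedure is optimal. For the Gavrilov--Benjamini--Sarkar (GBS) procedure with $s_n=n^{\beta+o(1)}$ and jointly Gaussian noise, it is the first. Over an arbitrary class of correlation matrices, GBS attains the sharp $\FDR+\FNR$ constant $\bar\Phi(b)$ at all sparsities of order $s_n$ if and only if its first comparison, a Bonferroni test of the global null, is uniformly consistent there. This leads to a recovery boundary for GBS in terms of the Gaussian width of the noise, and to explicit phase transitions. When all correlations are at most $\rho$ in modulus, GBS is sharply minimax for $\rho<2\sqrt{1-\beta}/(1+\sqrt{1-\beta})$. Above this value it can reject nothing, although the Benjamini--Hochberg procedure remains optimal. We also determine how late the comparisons must start to repair the failure. The proofs rest on a level-set inequality for arbitrary Gaussian vectors, obtained from hypercontractivity. The criterion is false for noise that merely has Gaussian marginals.
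\end{abstract}

\section{Introduction}

In the Gaussian sequence model one observes
\begin{equation}\label{eq:model}
X_i=\theta_i+Z_i,\qquad i=1,\ldots,n,\qquad Z\sim N(0,\Sigma),\quad \Sigma_{ii}=1,
\end{equation}
and tests
\[
H_{0i}:\theta_i=0\qquad\text{against}\qquad H_{1i}:\theta_i\neq0,\qquad i=1,\ldots,n.
\]
The problem is sparse when the number $s_n$ of nonzero means is small compared with $n$. In applications $\Sigma$ is seldom the identity and often unknown, and the usual procedures are run on the marginal $p$-values.

The standard error criterion is the false discovery rate (FDR) of \citet{BH}. Under independence it is controlled by their step-up procedure (BH) and by the step-down procedure of \citet{GBS} (GBS). Much is known about the FDR of such procedures under dependence; see \citet{BY}, \citet{FDR07} and \citet{BJ}. For arbitrary $\Sigma$, \citet{Dob} and \citet{Lei} showed that BH can exceed its nominal level, and \citet{Wei} showed that its FDR nevertheless tends to zero uniformly with that level.

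A second line of work adds the false negative rate (FNR) to the FDR and studies the minimax risk. Following \citet{AC}, \citet{ACR} proved that for $\Sigma=I_n$ and signals of size at least $\sqrt{2\log(n/s_n)}+b$, this risk tends to $\bar\Phi(b)=1-\Phi(b)$. They also showed that BH attains it under polynomial sparsity. \citet{Ghosh} proved that GBS attains it, and \citet{GCa} obtained the Bayesian counterpart, both under independence. \citet{GCb} established Bayes optimality for residualized versions of GBS when $\Sigma$ is a known one-factor matrix. We know of no optimality theory for a step-down FDR procedure under general unknown correlation. For exact support recovery by thresholding, \citet{GS} identified a wide class of dependent errors that leave the boundary unchanged.

The difficulty particular to a step-down rule, stressed by \citet{Ghosh}, is that one failed comparison cancels all later rejections. He shows that under independence, with high probability, no comparison fails before the optimal rank. This leaves a structural question.
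\begin{quote}
\emph{When premature stopping does cost GBS its optimality, which rank is responsible? Can the procedure be sure to get started and still stall on the way?}
\end{quote}
One would expect that it can. The first comparison needs a single large signal, whereas optimality needs a constant fraction of the signals, and correlation can act differently at each scale in between. Indeed we give exchangeable noise with standard normal marginals under which GBS starts with probability tending to one and then stalls. Our main result is that jointly Gaussian noise does not allow this in the minimax setting, whatever its covariance.

We prove three theorems for $s_n=n^{\beta+o(1)}$, $0<\beta<1$. First, over any class of correlation matrices, GBS attains $\bar\Phi(b)$ at all sparsities of order $s_n$ if and only if it passes its first comparison with probability tending to one, uniformly at those sparsities (Theorem~\ref{thm:first}). No margin is required, so the equivalence also covers critical cases. Second, the signal size that GBS needs is governed by
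\[
\max\Bigl\{\sqrt{2\log(n/s_n)},\ \sqrt{2\log n}-W\Bigr\},
\]
where $W$ is the smallest expected maximum of the noise over a support of size about $s_n$ (Theorem~\ref{thm:width}). BH needs only the first term, so the second is the price of stepping down. Third, we compute the resulting phase transition for bounded and clustered correlations (Theorem~\ref{thm:phase}). Theorems~\ref{thm:first} and~\ref{thm:phase} allow the comparisons to start at a later rank, and so determine how many ranks must be skipped to restore optimality.

The main tool is a level-set inequality (Lemma~\ref{lem:level}). Informally, if a centered Gaussian vector with unit variances still reaches height $W$ after any $k$ prescribed coordinates are deleted, then at least about $k^{1-u^2}$ of its coordinates exceed $uW$, simultaneously for $0<u<1$. Equicorrelated vectors show that this exponent is best possible. The closest result we know is that of \citet{CDD}. It gives about $\exp\{(1-u^2)W^2/2\}$ such coordinates, which matches $k^{1-u^2}$ only in the extremal case $W\sim\sqrt{2\log k}$. The transition for GBS occurs strictly below that case. Like them, we compare the vector with a correlated copy of itself. The use of hypercontractivity to study the location of a Gaussian maximum goes back to \citet{Chat}; see also \citet{DEZ} on near-maxima. From \citet{Ghosh} we take the plan of certifying each comparison by the signals alone and treating the earliest ranks separately.

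Section~\ref{sec:model} fixes the framework. Section~\ref{sec:main} contains the theorems and their proofs, and Section~\ref{sec:disc} discusses their scope. Three lemmas are proved in the Appendix.

\subsection*{Notation}
We write $\Phi$ for the standard normal distribution function, $x\vee y=\max\{x,y\}$ and $x_+=x\vee0$. The relation $x_n\asymp y_n$ means that $x_n/y_n$ stays in a compact subset of $(0,\infty)$. The variables $\xi_0,\xi_1,\ldots$ are independent standard normals. In proofs we drop the index $n$, take $n$ large, and obtain uniform statements by arguing along an arbitrary sequence of parameters.

\section{Correlated Gaussian Model, Minimax Framework, and the GBS Procedure}\label{sec:model}

\subsection{Correlated Gaussian Sequence Model}

We work in model \eqref{eq:model} with $\Sigma\in\Cn$, where $\Cn$ is any nonempty set of $n\times n$ correlation matrices. It may be a single matrix, and singular matrices are allowed. The support of $\theta$ is $S=S_\theta=\{i:\theta_i\ne0\}$. The following condition on the sparsity $s_n$ and the nominal level $\alpha_n$ is in force throughout.

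\begin{assumption}[Sparsity and nominal level]\label{ass:s}
As $n\to\infty$,
\[
\frac{\log s_n}{\log n}\to\beta\in(0,1),\qquad \alpha_n\to0,\qquad \log(1/\alpha_n)=o(\sqrt{\log n}).
\]
\end{assumption}

\subsection{Parameter Classes and the Minimax Benchmark}

Put $a_n=\sqrt{2\log(n/s_n)}$. For $\mu>0$, $b\in\mathbb R$ and $\eta\in(0,1]$, let
\[
\Theta(\mu,m)=\{\theta:|S_\theta|=m,\ |\theta_i|\ge\mu\text{ for }i\in S_\theta\},
\qquad
\Theta_{b,\eta}=\bigcup_{\eta s_n\le m\le s_n}\Theta(a_n+b,m).
\]
Thus $\Theta_{b,1}$ is the beta-min class of \citet{ACR}, and $\Theta_{b,\eta}$ specifies the sparsity up to a constant factor. A procedure with $R$ rejections, $V$ false rejections and $T$ missed signals has risk
\[
\Risk(\theta,\Sigma)=\FDR+\FNR=\EE\frac{V}{R\vee1}+\EE\frac{T}{|S_\theta|}.
\]
For signals of unequal sizes the benchmark is
\[
\Lambda_n(\theta)=\frac1{|S_\theta|}\sum_{i\in S_\theta}\bar\Phi(|\theta_i|-a_n),
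\]
whose maximum over $\Theta_{b,\eta}$ is $\bar\Phi(b)$. The next proposition is a short consequence of known results. It shows that correlation alone is no obstacle to attaining this value.

\begin{proposition}[Benchmark]\label{prop:bench}
For every $\Cn$, the risk of BH at level $\alpha_n$ is at most $\bar\Phi(b)+o(1)$ uniformly over $\Theta_{b,\eta}\times\Cn$. If $I_n\in\Cn$, the minimax risk over this set is $\bar\Phi(b)+o(1)$.
\end{proposition}

\begin{proof}
Fix $\eps\in(0,1)$ and put $j=\lceil\eps s\rceil$, $t=\alpha j/n$. If at least $j$ two-sided $p$-values are at most $t$, BH rejects all of them. Hence $T$ never exceeds $j$ plus the number of signal $p$-values above $t$. Since $\bar\Phi^{-1}(t/2)=a+o(1)$, we get $\FNR\le\bar\Phi(b)+\eps/\eta+o(1)$, with $\eps$ arbitrary. For every $\theta$ and $\Sigma$, the FDR of BH is at most $e\alpha\log(1/\alpha)$ when $\alpha<1/e$ \citep[Theorem~2.1]{Wei}. (When $\alpha\log n\to0$, the bound $\alpha\sum_{j\le n}j^{-1}$ of \citet{BY} suffices.) Finally, \citet[Theorem~1]{ACR} show that the minimax risk over $\Theta_{b,1}\times\{I_n\}$ is $\bar\Phi(b)+o(1)$.
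\end{proof}

\subsection{The GBS Procedure and Its Starting Rank}

Let $P_i=2\bar\Phi(|X_i|)$, with order statistics $P_{(1)}\le\cdots\le P_{(n)}$. The GBS critical values, on the two scales, are
\[
c_j=\frac{j\alpha_n}{n+1-j(1-\alpha_n)},\qquad z_j=\bar\Phi^{-1}(c_j/2).
\]
Given a starting rank $r=r_n$, define
\[
R=\begin{cases}
\max\{j\ge r:P_{(i)}\le c_i\text{ for all }r\le i\le j\},& P_{(r)}\le c_r,\\
\max\{j<r:P_{(j)}\le c_j\},& P_{(r)}>c_r,
\end{cases}
\]
with $\max\emptyset=0$. The procedure GBS$(r)$ rejects the $R$ hypotheses with $P_i\le c_R$. The case $r=1$ is the GBS procedure. For $r>1$ it is the step-up-down procedure of order $r$ with the same constants \citep{TLD,FDR09}. We call the comparison of $P_{(r)}$ with $c_r$ the \emph{first step}; it is passed exactly when $R\ge r$. From now on $R$, $V$, $T$ and $\Risk$ refer to GBS$(r_n)$.

\begin{assumption}[Starting rank]\label{ass:r}
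$\log r_n/\log n\to\gamma\in[0,\beta)$.
\end{assumption}

For $i\in S$ put $\sigma_i=\operatorname{sign}\theta_i$ and $Y_i=\sigma_iX_i=|\theta_i|+\sigma_iZ_i$. For $A\subseteq S$ let
\[
N_A(x)=\#\{i\in A:Y_i\ge x\},\qquad
U_j=\#\{i\notin S:|X_i|\ge z_j\}+\#\{i\in S:Y_i\le-z_j\}.
\]
Then, for large $n$ and $1\le j\le 2s_n$,
\begin{equation}\label{eq:count}
P_{(j)}\le c_j\iff N_S(z_j)+U_j\ge j,\qquad\text{and}\qquad \EE U_j\le nc_j\le2\alpha_nj .
\end{equation}
In particular $\PP(U_j\ge j/2)\le4\alpha_n$, whatever the dependence.

We shall also use the following fact. Any order statistic of a Gaussian vector with unit variances is a $1$-Lipschitz function of a standard Gaussian vector. By the Gaussian Poincar\'e inequality \citep{BLM}, its variance is at most one.

\section{Sharp Asymptotic Minimaxity of the GBS Procedure under Dependence}\label{sec:main}

\subsection{The First-Step Criterion}

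\begin{theorem}[First-step criterion]\label{thm:first}
Let Assumptions~\ref{ass:s}--\ref{ass:r} hold, let $\Cn$ be arbitrary, and fix $b\in\mathbb R$. The following statements are equivalent.
\begin{itemize}
\item[(a)] For every $\eta\in(0,1]$, $\displaystyle\sup_{\theta\in\Theta_{b,\eta},\,\Sigma\in\Cn}\Risk(\theta,\Sigma)\to\bar\Phi(b)$.
\item[(b)] For every $\eta\in(0,1]$, $\displaystyle\sup_{\theta\in\Theta_{b,\eta},\,\Sigma\in\Cn}\PP_{\theta,\Sigma}\{P_{(r_n)}>c_{r_n}\}\to0$.
\end{itemize}
If they hold for every $b$, then for each fixed $\lambda_0<1$,
\begin{equation}\label{eq:hetero}
\Risk(\theta,\Sigma)=\Lambda_n(\theta)+o(1)
\end{equation}
uniformly over $\Sigma\in\Cn$ and all $\theta$ with $|S_\theta|=s_n$ and $\Lambda_n(\theta)\le\lambda_0$.
\end{theorem}

For $r_n=1$, statement (b) says that the Bonferroni test of the global null, at level $nc_1\sim\alpha_n$, has power tending to one uniformly. When $I_n\in\Cn$, statement (a) is sharp asymptotic minimaxity, by Proposition~\ref{prop:bench}. Optimal recovery by GBS is therefore equivalent to detection by the Bonferroni test.

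\begin{proof}[{\bf Proof of Theorem~\ref{thm:first}}]
\emph{(b) implies (a).} Let $\Sigma\in\Cn$ and $|S_\theta|\le s$. Consider any $A\subseteq S_\theta$ with $|A|\asymp s$ on which $|\theta_i|\ge a+b$. Setting the means outside $A$ to zero does not change the law of $N_A$. Statement (b), applied to that mean vector, and \eqref{eq:count} give $\PP\{N_A(z_r)<r/2\}\to0$. Splitting $A$ into $2J$ nearly equal parts, we obtain
\[
\PP\{N_A(z_r)<Jr\}\to0\qquad\text{for every fixed integer }J\ge1.
\]
The same holds with $A\setminus D$ in place of $A$, for any sequence of sets with $|D|\le k=\lfloor|A|/2\rfloor$. Both hypotheses of Lemma~\ref{lem:cross} therefore hold, and Lemma~\ref{lem:marg}(iii) gives $\Risk=\Lambda_n(\theta)+o(1)$.

Taking $\theta\in\Theta_{b,\eta}$ and $A=S_\theta$ proves (a). For \eqref{eq:hetero}, choose $b$ with $\Phi(b)\le(1-\lambda_0)/2$ and take $A=\{i:|\theta_i|\ge a+b\}$. This set is large enough because $1-\lambda_0\le1-\Lambda_n(\theta)\le|A|/s+\Phi(b)$.

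\emph{(a) implies (b).} We first show that (a) has the following consequence: for each $\eta\in(0,1]$ and $\delta\in(0,1)$ there is $\eps>0$ such that, for large $n$,
\begin{equation}\label{eq:bulk}
\sup_{\Theta_{b,\eta}\times\Cn}\PP\{N_S(a+1)<\eps s\}\le72\delta .
\end{equation}
Since $T\ge(|S|-r)\one\{R<r\}$ and $r=o(s)$, statement (a) gives $\PP(R\ge r)\ge\Phi(b)-o(1)$ uniformly on $\Theta_{b,\eta/2}\times\Cn$. Put $r'=\lceil r/2\rceil$. By \eqref{eq:count}, the $r'$-th largest $Y_i$ is at least $z_r$ with probability at least $\Phi(b)/2$. Its variance is at most one, so two applications of Chebyshev's inequality give
\[
\PP\{N_S(y)<r'\}\le\delta,\qquad\text{where } y=z_r-\sqrt{2/\Phi(b)}-\delta^{-1/2}.
\]
For $\theta\in\Theta_{b,\eta}$, this bound applies to every $S\setminus D$ with $|D|\le k=\lfloor|S|/2\rfloor$. Use Lemma~\ref{lem:level} with $r'$ in place of $r$, with $\mu=a+b$, and with the single pair
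\[
t=\sqrt{2\log(1/\delta)},\qquad u=\frac{t+|b|+1}{y-\mu}.
\]
The level in \eqref{eq:level} is then at least $a+1$. Since $\gamma<\beta$, we have $y-\mu\asymp\ell\asymp\sqrt{\log n}$, so $u\ell=O(1)$. The count in \eqref{eq:level} is thus at least a constant times $k$, which proves \eqref{eq:bulk}.

Now suppose that (b) fails for some $\eta$. Along a subsequence there are $(\theta,\Sigma)\in\Theta_{b,\eta}\times\Cn$ with $\PP\{N_S(z_r)<r\}\ge3p$, for a constant $p>0$. Split $S$ into two nearly equal halves. One of them, $A$, satisfies $\PP\{N_A(z_r)<r/2\}\ge3p/2$. Replace $\theta$ by $\theta'_i=\sigma_i(a+b)\one\{i\in A\}$, which lies in $\Theta_{b,\eta/3}$. This can only decrease $N_A$, so \eqref{eq:count} gives $\PP_{\theta',\Sigma}(R<r)\ge p$. By \eqref{eq:bulk} with $\eta/3$ and $\delta=p/144$, the event
\[
E=\{R<r,\ N_A(a+1)\ge\eps s\}
\]
has probability at least $p/2$ under $\theta'$. We have $z_{2s}\le a+1$ by Lemma~\ref{lem:marg}(i). Considering $E$ and its complement separately, we obtain
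\[
|A|-T\le N_A(z_{2s})-\eps s\one_E+r+U_{2s}+s\one\{R\ge2s\}.
\]
Take expectations and divide by $|A|\le s$. By \eqref{eq:count} and Lemma~\ref{lem:marg}, this gives $\FNR\ge\bar\Phi(b)+\eps p/2-o(1)$, contradicting (a).
\end{proof}

Joint normality cannot be dropped.

\begin{proposition}[Gaussian marginals are not enough]\label{prop:counter}
Let $r_n=1$. There is an exchangeable noise vector with $N(0,1)$ marginals for which (b) holds for every $b$, while $\FNR\to1$ whenever $\theta$ has $s_n$ signals of size $a_n+b$.
\end{proposition}

\begin{proof}
Choose $\eps\in(0,\beta)$ with $\sqrt{1-\beta}+\sqrt{\beta-\eps}>1$. Mark each coordinate independently with probability $n^{-\eps}$. Put $Z_i=\xi_i$ if $i$ is marked and $Z_i=\xi_0$ otherwise. With probability tending to one, a support of size of order $s$ contains $n^{\beta-\eps+o(1)}$ marked coordinates, and the largest $Y_i$ among them exceeds $z_1\sim\sqrt{2\log n}$. This is (b).

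Now let all signals have size $a+b$ and put $j=\lceil4sn^{-\eps}\rceil$. Then $z_j-a\to\infty$. So with probability tending to one, no unmarked signal has $Y_i\ge z_j$, fewer than $j/2$ signals are marked, and $U_j<j/2$. On this event $R<j=o(s)$.
\end{proof}

Given the marks, this noise is Gaussian. Thus even a Gaussian model can pass the first step and then stall at a particular $\theta$. Theorem~\ref{thm:first} says that the class then contains another signal, of comparable sparsity, at which the first step is unreliable.

\subsection{The Step-Down Recovery Boundary}

The first step is governed by the Gaussian width
\[
W_n(m)=\inf_{\Sigma\in\Cn}\ \min_{|S|=m}\ \min_{\sigma\in\{-1,1\}^S}\ \EE\max_{i\in S}\sigma_iZ_i .
\]

\begin{theorem}[Recovery boundary]\label{thm:width}
Let Assumption~\ref{ass:s} hold, let $r_n=1$, and let $\Cn$ and $\mu_n>0$ be arbitrary. Suprema below are over $\Theta(\mu_n,s_n)\times\Cn$.
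\begin{itemize}
\item[(i)] Suppose that $\mu_n-a_n$ is bounded below and that, for some $\eta\in(0,1)$,
\[
\mu_n+W_n(\lceil\eta s_n\rceil)-\sqrt{2\log n}\to+\infty .
\]
Then $\sup\Risk=\bar\Phi(\mu_n-a_n)+o(1)$.
\item[(ii)] If $\mu_n-a_n\to-\infty$, then $\sup\FNR\to1$.
\item[(iii)] If $\mu_n+W_n(s_n)-\sqrt{2\log n}\to-\infty$, then $\sup\PP(R=0)\to1$. This holds for every step-down procedure on $P_1,\ldots,P_n$ whose first critical constant is $o(1/n)$.
\end{itemize}
\end{theorem}

When $W_n(s_n)-W_n(\lceil\eta s_n\rceil)=O(1)$ for some $\eta<1$, the theorem places the boundary at $a_n\vee\{\sqrt{2\log n}-W_n(s_n)\}$ up to an additive $O(1)$. Part (iii) shows that other critical constants cannot help. Indeed, a step-down procedure with first constant $c$ has FDR $1-(1-c)^n$ at $\theta=0$, $\Sigma=I_n$, and this vanishes only if $nc\to0$.

\begin{proof}[{\bf Proof of Theorem~\ref{thm:width}}]
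(i) Put $k=s-\lceil\eta s\rceil$ and $y=z_1+2$, and recall that $z_1=\sqrt{2\log n}+o(1)$. For $|D|\le k$, the maximum of $Y_i$ over $S\setminus D$ has mean at least $\mu_n+W_n(\lceil\eta s\rceil)$ and variance at most one. Hence
\[
\max_{|D|\le k}\PP\{N_{S\setminus D}(y)=0\}\to0,
\]
which gives hypothesis (H1) of Lemma~\ref{lem:cross} with $A=S$.

For (H2), apply Lemma~\ref{lem:level} with this $y$, with $\mu=0$, and with the single pair $u=1-1/y$, $t=y^{1/4}$. Here $w\asymp y^{-1/2}$ and $\ell\asymp y$. The level in \eqref{eq:level} is $y-1-tw\ge z_1$, and the count is at least $\frac12\exp\{w\ell(w\ell/2-t)\}\to\infty$. Lemma~\ref{lem:cross} and Lemma~\ref{lem:marg}(iii) now give $\Risk=\Lambda_n(\theta)+o(1)$, and $\sup\Lambda_n(\theta)=\bar\Phi(\mu_n-a)$.

(ii) Apply Lemma~\ref{lem:marg}(ii) to signals of size exactly $\mu_n$.

(iii) Choose $\Sigma,S,\sigma$ with $\EE\max_{S}\sigma_iZ_i\le W_n(s)+1$, and put $\theta_i=\sigma_i\mu_n$ on $S$. Let $c=o(1/n)$ be the first constant and $z=\bar\Phi^{-1}(c/2)$, so that $z\ge\sqrt{2\log n}-1$. By Chebyshev's inequality, $\PP(\max_SY_i\ge z)\to0$. The probability that a null has $|X_i|\ge z$, or a signal has $Y_i\le-z$, is at most $nc\to0$.
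\end{proof}

\subsection{Explicit Phase Transitions}

For $\rho\in[0,1)$ and $\tau\in[0,1]$, let $\Cn(\rho,\tau)$ consist of the correlation matrices in which each row has at most $n^\tau$ entries of modulus greater than $\rho$, the diagonal entry included. This class contains $I_n$. Define
\[
\Gamma=\sqrt{1-\beta}+\sqrt{(1-\rho)\{\beta-(\tau\vee\gamma)\}_+}-\sqrt{1-\gamma}.
\]

\begin{theorem}[Phase transition]\label{thm:phase}
Let Assumptions~\ref{ass:s}--\ref{ass:r} hold, let $\Cn=\Cn(\rho,\tau)$, and fix $b\in\mathbb R$ and $\eta\in(0,1]$. If $\Gamma>0$, then GBS$(r_n)$ is sharply asymptotically minimax over $\Theta_{b,\eta}\times\Cn$, and \eqref{eq:hetero} holds. If $\Gamma<0$, its maximal FNR over that set tends to one.
\end{theorem}

For bounded correlations ($\tau=0$), the condition $\Gamma>0$ reads
\[
\rho<\frac{2\sqrt{1-\beta}}{\sqrt{1-\gamma}+\sqrt{1-\beta}}.
\]
At $\gamma=0$ this is the critical correlation for GBS. With $n^{3/4}$ signals, for example, GBS is sharply minimax for $\rho<2/3$ and can miss every signal for $\rho>2/3$. Beyond the critical correlation, optimality is restored by starting at rank $n^\gamma$ with
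\[
1-(1-\beta)(2-\rho)^2/\rho^2<\gamma<\beta,
\]
and it is not restored when $\gamma$ is below this lower bound.

For $\rho=0$ and $\gamma=0$, which covers independent blocks of size $n^\tau$ with arbitrary correlation inside each block, the condition is $\tau<2\sqrt{1-\beta}\,(1-\sqrt{1-\beta})$. Also, $\Gamma>0$ whenever $\gamma=0$ and $\rho,\tau$ are small. So GBS attains $\bar\Phi(b)$ under any fixed stationary Gaussian noise whose autocorrelations tend to zero, however slowly.

\begin{proof}[{\bf Proof of Theorem~\ref{thm:phase}}]
Suppose $\Gamma>0$, which forces $\tau\vee\gamma<\beta$. By Theorem~\ref{thm:first} and Proposition~\ref{prop:bench}, it is enough to verify (b) for every $b$. Join distinct $i,i'\in S$ when $|\Sigma_{ii'}|>\rho$. Degrees in this graph are at most $n^\tau-1$, so any $m$ vertices contain an independent set of size at least $m/n^\tau$. We can therefore remove, one after another, $2r$ disjoint independent sets of size
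\[
q=\Bigl\lfloor\frac{|S|}{4(r\vee n^\tau)}\Bigr\rfloor=n^{\beta-(\tau\vee\gamma)+o(1)},
\]
because at least $|S|/2$ vertices remain at each stage.

Within one such set, $\EE(\sigma_iZ_i-\sigma_{i'}Z_{i'})^2\ge2(1-\rho)$. The Sudakov--Fernique inequality \citep{AT} gives, over that set,
\[
\EE\max_iY_i\ge a+b+\sqrt{1-\rho}\;\EE\max_{1\le i\le q}\xi_i=z_r+\{\Gamma+o(1)\}\sqrt{2\log n}.
\]
By the variance bound, each set fails to contain a $Y_i\ge z_r$ with probability $o(1)$, uniformly. By Markov's inequality, at least $r$ of the $2r$ sets contain one, with probability tending to one. This proves (b).

Suppose $\Gamma<0$. Put $d=\lfloor n^\tau\rfloor$, $\theta_i=(a+b)\one\{i\le s\}$ and
\[
Z_i=\sqrt\rho\,\xi_0+\sqrt{1-\rho}\,\xi_{\lceil i/d\rceil}.
\]
The covariance of $Z$ lies in $\Cn(\rho,\tau)$. Choose $x>\{\beta-(\tau\vee\gamma)\}_+$ with $\sqrt{1-\beta}+\sqrt{(1-\rho)x}<\sqrt{1-\gamma}$. When $\xi_0\le(\log n)^{1/4}$, a signal can reach $z_r$ only if its block variable exceeds $\sqrt{2x\log n}$, an event of probability at most $n^{-x}$. If $\tau\ge\gamma$, the expected number of such blocks meeting $S$ is at most $\lceil s/d\rceil n^{-x}\to0$. If $\tau<\gamma$, the expected number of signals in such blocks is at most $sn^{-x}=o(r)$. In both cases $\PP\{N_S(z_r)\ge r/2\}\to0$. By \eqref{eq:count}, $R<r=o(s)$ with probability tending to one.
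\end{proof}

\section{Discussion}\label{sec:disc}

Under independence, BH and GBS have the same first-order minimax performance. Under correlation they can be as far apart as optimal recovery and no recovery. In the worst case over supports, whether they separate is decided by a single comparison.

The reason is a convexity property. Write the ranks as $j=s_n^{1-u^2}$ with $0\le u\le1$. The critical value is then about $(a_n^2+2u^2\log s_n)^{1/2}$, which is strictly convex in $u$. The level-set inequality keeps the $j$-th largest signal essentially above the chord that joins the signal size at $u=0$ to the first critical value at $u=1$. The chord lies above the convex curve, so the intermediate ranks impose no further condition.

Our results have three limitations. They assume polynomial sparsity, which we use to make the gap between chord and curve dominate the fluctuations. They concern $\FDR+\FNR$ and not the expected Hamming loss, which is unbounded and sensitive to rare bursts of false rejections. Finally, when $I_n\notin\Cn$, the constant $\bar\Phi(b)$ is the value guaranteed by BH but need not be the minimax risk, since a procedure that exploits the covariance may do better.

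\appendix
\section*{Appendix: Technical Lemmas and Proofs}

Lemma~\ref{lem:marg} uses only the marginal distributions. It reduces optimality to the statement that the procedure makes on the order of $s_n$ rejections. Lemma~\ref{lem:level} is the level-set inequality, and Lemma~\ref{lem:cross} applies it along the GBS critical sequence.

\begin{lemma}[Marginal bounds]\label{lem:marg}
Let Assumptions~\ref{ass:s}--\ref{ass:r} hold. Let $(\theta,\Sigma)$ be any sequence with $\eta s\le|S_\theta|\le s$, where $\eta>0$ is fixed.
\begin{itemize}
\item[(i)] Uniformly in $1\le j\le2s$, $z_j=\sqrt{2\log(n/j)}+o(1)$ and $z_j^2\le z_r^2-2\log(j/r)+C_0$, for a constant $C_0$.
\item[(ii)] $\PP(R\ge2s)\le4\alpha$ and $\FNR\ge\Lambda_n(\theta)-o(1)$.
\item[(iii)] We have $\Risk(\theta,\Sigma)=\Lambda_n(\theta)+o(1)$ provided that
\begin{equation}\label{eq:order}
\lim_{\eps\downarrow0}\ \limsup_{n\to\infty}\ \PP(R<\eps s)=0 .
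\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:marg}}]
(i) Uniformly in $j\le2s$, we have $c_j\sim j\alpha/n$ and $z_j\asymp\sqrt{\log n}$. Mills' ratio gives
\[
z_j^2=2\log(n/j)+2\log(1/\alpha)-\log\log n+O(1),
\]
and both claims follow. Since $\Phi$ is Lipschitz, we also get, for fixed $\eps\in(0,2]$,
\begin{equation}\label{eq:mean}
\EE N_S(z_{\lceil\eps s\rceil})=|S|\{1-\Lambda_n(\theta)+o(1)\}.
\end{equation}

(ii) If $R\ge2s$, then $P_{(2s)}\le c_{2s}$, because $2s\ge r$. By \eqref{eq:count} this forces $U_{2s}\ge s$, which has probability at most $4\alpha$. If $R<2s$, every rejected coordinate has $|X_i|\ge z_{2s}$. Thus $|S|-T\le N_S(z_{2s})+U_{2s}+s\one\{R\ge2s\}$, and \eqref{eq:mean} gives the bound on the FNR.

(iii) On $\{\eps s\le R<2s\}$ we have $V/R\le U_{2s}/(\eps s)$ and $T\le|S|-N_S(z_{\lceil\eps s\rceil})$. The loss never exceeds two. Hence
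\[
\Risk\le\Lambda_n(\theta)+o(1)+4\alpha/\eps+2\PP(R<\eps s)+8\alpha .
\]
Let $n\to\infty$ and then $\eps\downarrow0$, and use (ii) for the lower bound.
\end{proof}

The next lemma is non-asymptotic and does not refer to testing.

\begin{lemma}[Gaussian level-set inequality]\label{lem:level}
Let $(Y_i)_{i\in S}$ be a finite Gaussian vector with unit variances and means $\mu_i\ge\mu$, and put $N_A(x)=\#\{i\in A:Y_i\ge x\}$. Let $1\le r<k$ be integers and $y\in\mathbb R$. Suppose that
\[
\PP\{N_{S\setminus D}(y)<r\}\le\delta\qquad\text{for every deterministic }D\subseteq S\text{ with }|D|\le k .
\]
Put $\ell=\sqrt{2\log(k/r)}$, and let $\mathcal G$ be a finite set of pairs $(u,t)\in(0,1)\times(0,\infty)$. Then, with probability at least $1-64\delta-8\sum_{(u,t)\in\mathcal G}e^{-t^2/2}$,
\begin{equation}\label{eq:level}
N_S\bigl((1-u)\mu+uy-tw\bigr)\ \ge\ \frac k2\exp\Bigl(-\frac{u^2\ell^2}2-tuw\ell\Bigr),\qquad w=\sqrt{1-u^2},
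\end{equation}
for all $(u,t)\in\mathcal G$.
\end{lemma}

The proof selects $r$ high coordinates in a correlated copy of the vector, in such a way that no index is selected often. The selected coordinates remain fairly high in the original vector. By hypercontractivity, the original vector does not predict well which indices were selected. It must therefore contain many candidates.

\begin{proof}[{\bf Proof of Lemma~\ref{lem:level}}]
Write $Y_i=Y_i(G)=\mu_i+\langle v_i,G\rangle$, where the $v_i$ are unit vectors and $G$ has the standard Gaussian law $\pi$ on $\mathbb R^{|S|}$. Let $G'$ be an independent copy of $G$, and put $Q_uf(g)=\EE f(ug+wG')$. We use two classical inequalities, with norms taken under $\pi$:
\begin{equation}\label{eq:classical}
\|Q_uf\|_{1+\lambda}\le\|f\|_{1+u^2\lambda}\quad(\lambda>0),
\qquad
\Bigl\|\max_{(u,t)\in\mathcal G}|Q_uf|\Bigr\|_2\le2\|f\|_2 .
\end{equation}
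The first is the hypercontractive inequality of \citet{Nelson}. The second is the maximal theorem for symmetric semigroups \citep{Rota,Stein}. To see its constant, let $(G_v)_{v\ge0}$ be a stationary Ornstein--Uhlenbeck process. Then $Q_{e^{-v}}f(G_v)=\EE\{f(G_0)\mid G_{v'},v'\ge v\}$ is a reverse martingale, and its conditional mean given $G_0$ is $Q_{e^{-2v}}f(G_0)$. Doob's $L^2$ inequality gives the bound.

\emph{Step 1: selection.} Order $S$ and define Borel sets $E_i$ successively. Let
\[
H_i=\Bigl\{g:\ Y_i(g)\ge y,\ \ \sum_{i'<i}\one_{E_{i'}}(g)<r\Bigr\}.
\]
If $\pi(H_i)\le r/k$, put $E_i=H_i$. Otherwise choose $E_i\subset H_i$ with $\pi(E_i)=r/k$, which is possible because $\pi$ has no atoms, and place $i$ in a set $D$. By construction $\sum_i\one_{E_i}\le r$. Therefore
\begin{equation}\label{eq:spread}
\pi(E_i)\le r/k=e^{-\ell^2/2},\qquad \sum_i\pi(E_i)\le r,\qquad |D|\le k .
\end{equation}
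Let $F=\{\sum_i\one_{E_i}<r\}$. If $g\in F$, $i\notin D$ and $Y_i(g)\ge y$, then $g\in H_i=E_i$. Hence $F\subseteq\{N_{S\setminus D}(y)<r\}$. The set $D$ is deterministic, so $\pi(F)\le\delta$.

\emph{Step 2: total weight.} For a pair $(u,t)\in\mathcal G$, give index $i$ the weight $f_i=Q_u\one_{E_i}(G)$. Then $\sum_if_i\ge r\{1-Q_u\one_F(G)\}$. By the maximal inequality in \eqref{eq:classical} and Markov's inequality, outside an event of probability $64\delta$,
\begin{equation}\label{eq:total}
\sum_if_i\ge 3r/4\qquad\text{for all pairs in }\mathcal G .
\end{equation}

\emph{Step 3: low coordinates carry little weight.} Fix a pair and let $x=(1-u)\mu+uy-tw$. The vectors $\widetilde G=uG+wG'$ and $\widehat G=wG-uG'$ are independent standard Gaussians, and $G=u\widetilde G+w\widehat G$. If $\widetilde G\in E_i$, then $\langle v_i,\widetilde G\rangle\ge y-\mu_i$, so
\[
Y_i(G)\ge(1-u)\mu+uy+w\langle v_i,\widehat G\rangle .
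\]
Since $f_i=\PP(\widetilde G\in E_i\mid G)$, it follows from \eqref{eq:spread} that
\begin{equation}\label{eq:low}
\EE\sum_if_i\one\{Y_i<x\}=\sum_i\PP\{\widetilde G\in E_i,\ Y_i(G)<x\}\le r\bar\Phi(t)\le re^{-t^2/2}.
\end{equation}

\emph{Step 4: large weights contribute little.} By hypercontractivity, \eqref{eq:spread}, and the bound $(1+u^2\lambda)^{-1}\ge1-u^2\lambda$,
\[
\EE f_i^{1+\lambda}\le\pi(E_i)^{1+\lambda w^2/(1+u^2\lambda)}
\le\pi(E_i)\exp\Bigl(-\frac{\lambda w^2\ell^2}2+\frac{\lambda^2u^2w^2\ell^2}2\Bigr).
\]
Put $h=\exp(-w^2\ell^2/2+tuw\ell)$ and $\lambda=t/(uw\ell)$. Then
\begin{equation}\label{eq:heavy}
\EE\sum_if_i\one\{f_i>h\}\le h^{-\lambda}\sum_i\EE f_i^{1+\lambda}\le re^{-t^2/2}.
\end{equation}

\emph{Step 5: counting.} By \eqref{eq:low}, \eqref{eq:heavy} and Markov's inequality, the indices with $Y_i<x$ or $f_i>h$ have total weight at most $r/4$, except with probability $8e^{-t^2/2}$. Take a union bound over $\mathcal G$ and use \eqref{eq:total}. For every pair, the indices with $Y_i\ge x$ and $f_i\le h$ then have total weight at least $r/2$. So there are at least $r/(2h)$ of them. As $k=re^{\ell^2/2}$, this number is the right side of \eqref{eq:level}.
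\end{proof}

\begin{lemma}[Signal crossing from the first step]\label{lem:cross}
Let Assumptions~\ref{ass:s}--\ref{ass:r} hold. Consider sequences $(\theta,\Sigma)$, $A\subseteq S_\theta$ and integers $k\le s$ with $k\asymp s$. Suppose that $|\theta_i|\ge a-B$ on $A$ for a constant $B\ge0$, and that
\begin{itemize}
\item[(H1)] $\max_{|D|\le k}\PP\{N_{A\setminus D}(z_r)<r\}\to0$;
\item[(H2)] $\PP\{N_A(z_r)<Jr\}\to0$ for every fixed $J$.
\end{itemize}
Then \eqref{eq:order} holds.
\end{lemma}

No rate is assumed in (H1), although the proof uses on the order of $\log n$ levels. This is possible because $\delta$ enters Lemma~\ref{lem:level} only once, however large $\mathcal G$ is.

\begin{proof}[{\bf Proof of Lemma~\ref{lem:cross}}]
Put
\[
y=z_r,\qquad L=\log(k/r),\qquad \ell=\sqrt{2L},\qquad \tilde a=\sqrt{y^2-\ell^2}.
\]
Lemma~\ref{lem:marg}(i) gives $\tilde a=a+o(1)$, so $\mu=\tilde a-B-1$ is a lower bound for the means of $(Y_i)_{i\in A}$. Since $\gamma<\beta<1$, there is a constant $\nu\in(0,1)$ with $\tilde a\ge\nu y$ and $\ell\ge\nu y$ for large $n$. Put $\kappa=\nu^2/16$, and fix an integer $M$ with
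\begin{equation}\label{eq:M}
\kappa\sqrt{2M}\ge B+1,\qquad 2\kappa M\ge C_0+6 .
\end{equation}

\emph{Step 1: a grid of levels.} For integers $m$ with $M\le m\le L-M$, define
\[
u_m=\sqrt{1-m/L},\qquad w_m=\sqrt{m/L},\qquad t_m=\kappa\ell u_mw_m,\qquad g_m=\frac{m(L-m)}L .
\]
Then $g_m\ge\frac12\min\{m,L-m\}\ge M/2$. Also $t_m^2/2=\kappa^2g_m$ and $t_mu_mw_m\ell=2\kappa g_m$. Apply Lemma~\ref{lem:level} to $(Y_i)_{i\in A}$, using (H1), and apply (H2). Outside an event of probability
\begin{equation}\label{eq:fail}
o(1)+16\sum_{m\ge M}e^{-\kappa^2m/2},
\end{equation}
we have $N_A(z_r)\ge re^M$ and $N_A(x_m)\ge j_m$ for all these $m$, where
\[
x_m=(1-u_m)\mu+u_my-\kappa\ell u_mw_m^2,\qquad j_m=\frac r2\,e^{m-2\kappa g_m}.
\]
We work on this event.

\emph{Step 2: the gain from convexity.} Drop the index $m$ from $u_m$ and $w_m$, and let $\bar x=(1-u)\tilde a+uy$. Expanding the square and using $\ell^2=y^2-\tilde a^2$ gives
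\[
\bar x^2=\tilde a^2+u^2\ell^2+2u(1-u)\,\tilde a(y-\tilde a).
\]
Here $\tilde a^2+u^2\ell^2=y^2-2m$ and $2(1-u)\ge w^2$. Moreover $\tilde a(y-\tilde a)=2L\tilde a/(y+\tilde a)\ge\nu L$. Therefore
\[
\bar x^2\ge y^2-2m+\nu Luw^2 .
\]
Since $\ell u\ge\sqrt{2M}$ and $1-u\le w^2$, the first condition in \eqref{eq:M} gives $(1-u)(B+1)\le\kappa\ell uw^2$. Hence $x_m\ge\bar x-2\kappa\ell uw^2$. This lower bound is positive, because $\bar x\ge\nu y$ and $\ell\le y$. Using $\bar x\le y\le\ell/\nu$, we get
\[
x_m^2\ge\bar x^2-4\kappa y\ell uw^2\ge\bar x^2-\tfrac12\nu Luw^2 .
\]
As $Luw^2\ge g_m$ and $\nu/2\ge8\kappa$, we conclude that
\begin{equation}\label{eq:gain}
x_m>0\qquad\text{and}\qquad x_m^2\ge y^2-2m+8\kappa g_m .
\end{equation}

\emph{Step 3: every comparison is passed.} For $r\le j\le j_M$ we have $N_A(z_j)\ge N_A(z_r)\ge re^M\ge j$. Next let $M<m\le L-M$. Since $|g_m-g_{m-1}|\le1$ and $2\kappa\le1/8$, we have $1<j_m/j_{m-1}\le e^2$. Also $j_m\le k\le s$. For an integer $j\in(j_{m-1},j_m]$, Lemma~\ref{lem:marg}(i) gives
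\[
z_j^2\le y^2-2\log(j/r)+C_0\le y^2-2m+4\kappa g_m+C_0+6\le x_m^2 .
\]
The last inequality uses \eqref{eq:gain} and $4\kappa g_m\ge2\kappa M\ge C_0+6$. Thus $N_A(z_j)\ge N_A(x_m)\ge j_m\ge j$.

By \eqref{eq:count}, $P_{(j)}\le c_j$ for every integer $j$ between $r$ and $j_{m_1}$, where $m_1=\lfloor L-M\rfloor$. Since $g_{m_1}\le L-m_1\le M+1$,
\[
R\ge\lfloor j_{m_1}\rfloor\ge\Bigl\lfloor\frac k2\,e^{-2(M+1)}\Bigr\rfloor .
\]
For fixed $M$ the right side is at least a positive constant times $s$. The sum in \eqref{eq:fail} tends to zero as $M\to\infty$, and \eqref{eq:order} follows.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Abraham et al.(2024)]{ACR} Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. \emph{Ann. Statist.} 52, 1564--1591.

\bibitem[Adler and Taylor(2007)]{AT} Adler, R. J. and Taylor, J. E. (2007). \emph{Random Fields and Geometry}. Springer.

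\bibitem[Arias-Castro and Chen(2017)]{AC} Arias-Castro, E. and Chen, S. (2017). Distribution-free multiple testing. \emph{Electron. J. Stat.} 11, 1983--2001.

\bibitem[Benditkis and Janssen(2016)]{BJ} Benditkis, J. and Janssen, A. (2016). Finite sample bounds for expected number of false rejections under martingale dependence with applications to FDR. arXiv:1608.02743.

\bibitem[Benjamini and Hochberg(1995)]{BH} Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. Roy. Statist. Soc. B} 57, 289--300.

\bibitem[Benjamini and Yekutieli(2001)]{BY} Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29, 1165--1188.

\bibitem[Boucheron et al.(2013)]{BLM} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

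\bibitem[Chatterjee(2008)]{Chat} Chatterjee, S. (2008). Chaos, concentration, and multiple valleys. arXiv:0810.4221.

\bibitem[Chatterjee et al.(2013)]{CDD} Chatterjee, S., Dembo, A. and Ding, J. (2013). On level sets of Gaussian fields. arXiv:1310.5175.

\bibitem[Ding et al.(2015)]{DEZ} Ding, J., Eldan, R. and Zhai, A. (2015). On multiple peaks and moderate deviations for the supremum of a Gaussian field. \emph{Ann. Probab.} 43, 3468--3493.

\bibitem[Dobriban(2026)]{Dob} Dobriban, E. (2026). The Benjamini--Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

\bibitem[Finner et al.(2007)]{FDR07} Finner, H., Dickhaus, T. and Roters, M. (2007). Dependency and false discovery rate: asymptotics. \emph{Ann. Statist.} 35, 1432--1455.

\bibitem[Finner et al.(2009)]{FDR09} Finner, H., Dickhaus, T. and Roters, M. (2009). On the false discovery rate and an asymptotically optimal rejection curve. \emph{Ann. Statist.} 37, 596--618.

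\bibitem[Gao and Stoev(2020)]{GS} Gao, Z. and Stoev, S. (2020). Fundamental limits of exact support recovery in high dimensions. \emph{Bernoulli} 26, 2605--2638.

\bibitem[Gavrilov et al.(2009)]{GBS} Gavrilov, Y., Benjamini, Y. and Sarkar, S. K. (2009). An adaptive step-down procedure with proven FDR control under independence. \emph{Ann. Statist.} 37, 619--629.

\bibitem[Ghosh(2026)]{Ghosh} Ghosh, P. (2026). Sharp asymptotic minimaxity of the Gavrilov--Benjamini--Sarkar step-down testing procedure in sparse Gaussian sequence models. arXiv:2607.05893.

\bibitem[Ghosh and Chakrabarti(2026a)]{GCa} Ghosh, P. and Chakrabarti, A. (2026a). Asymptotic Bayes optimality under sparsity of the Gavrilov--Benjamini--Sarkar step-down testing procedure. arXiv:2607.03719.

\bibitem[Ghosh and Chakrabarti(2026b)]{GCb} Ghosh, P. and Chakrabarti, A. (2026b). Asymptotic Bayes optimality of sparse multiple testing procedures under one-factor dependence. arXiv:2611.13928.

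\bibitem[Lei(2026)]{Lei} Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini--Hochberg procedure's FDR? arXiv:2607.14812.

\bibitem[Nelson(1973)]{Nelson} Nelson, E. (1973). The free Markoff field. \emph{J. Funct. Anal.} 12, 211--227.

\bibitem[Rota(1962)]{Rota} Rota, G.-C. (1962). An ``Alternierende Verfahren'' for general positive operators. \emph{Bull. Amer. Math. Soc.} 68, 95--102.

\bibitem[Stein(1970)]{Stein} Stein, E. M. (1970). \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}. Princeton University Press.

\bibitem[Tamhane et al.(1998)]{TLD} Tamhane, A. C., Liu, W. and Dunnett, C. W. (1998). A generalized step-up-down multiple test procedure. \emph{Canad. J. Statist.} 26, 353--363.

\bibitem[Wei(2026)]{Wei} Wei, Z. (2026). Uniform FDR consistency of the Benjamini--Hochberg procedure under Gaussian dependence. arXiv:2611.40273.

\end{thebibliography}

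\end{document}
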